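\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Od}{\Omega^\dagger}
\newcommand{\yd}{y^\dagger}
\newcommand{\OO}{\mathcal O}
\newcommand{\VV}{\mathcal V}
\newcommand{\PP}{\mathcal P}
\newcommand{\CC}{\mathcal C}
\newcommand{\EE}{\mathcal E}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Which shapes does volume penalization recover?\\ A source condition for shape optimization with non-smooth PDE constraints}
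\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a tracking type shape optimization problem with volume penalization, governed by the Dirichlet problem for $-\Delta y+\beta(y)=f$. The nonlinearity $\beta$ is monotone and locally Lipschitz, and $f\ge\beta(0)$. The desired state is generated by a $C^2$ domain, which it determines uniquely. We ask whether nearly optimal shapes approach this domain as the penalization parameter $\alpha$ vanishes. The answer depends on whether a Cauchy problem for the adjoint equation has a positive solution outside the observation set. If it has none, nearly optimal shapes miss a fixed amount of volume, even for exact data. If it has one outside a compact subset of the observation set, and if $\beta$ is convex and the data are smooth near the boundary, then the domain is recovered at the rate $\sqrt\alpha$, locally with respect to the measure of the symmetric difference. Recovery is global if the observation set is large enough, or under star-shapedness and monotonicity conditions. For $f=1$ and $\beta=\max\{\cdot,0\}$, a $C^3$ domain is recovered from some interior observation set if and only if it is analytic. For the torsion equation, an ellipsoid is recovered from a convex observation set if and only if the closure of this set contains the focal ellipsoid. The last result rests on a sharp volume inequality for ellipsoids.
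\end{abstract}

\section{Introduction}
A basic task in shape optimization is to find a domain whose state matches a prescribed function on an observation set. Methods for this task are commonly tested by generating the prescribed function from a known domain and checking that this domain comes back. Such a test presupposes that the optimization problem itself selects the right domain. If neither the perimeter nor the topology of the competitors is restricted, this is far from clear.

We examine the question for the problem
\begin{equation}\tag{$P_\alpha$}\label{P}
\left.
\begin{aligned}
\min_{\Omega\in\OO}\quad &J_\alpha(\Omega):=\int_E(y_\Omega-y_d)^2\,dx+\alpha|\Omega|,\\
\text{s.t.}\quad &-\Delta y_\Omega+\beta(y_\Omega)=f\ \text{ in }\Omega,\qquad y_\Omega=0\ \text{ on }\partial\Omega .
\end{aligned}\quad\right\}
\end{equation}
Here $\alpha>0$, the set $\OO$ consists of all $C^2$ domains with $E\subset\Omega\Subset D$, and $\beta$ need not be differentiable. Betz \cite{B1} introduced \eqref{P} in the plane and approximated it by the fixed domain method of \cite{NT}. Necessary optimality conditions followed in \cite{B2,B3,B4}. These works start from a given optimal shape. They leave open which shapes can be optimal, and how an optimal shape is related to a domain that has produced $y_d$. The sign condition of \cite{B1}, namely $y_d\le0$ when $f\ge\beta(0)$, in fact excludes nonzero attainable targets.

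For $y_d=\yd|_E$, where $\yd$ is the state of a domain $\Od$, problem \eqref{P} is a Tikhonov regularization of an inverse problem with unknown boundary. Such problems are severely ill-posed. Under a priori smoothness bounds their stability is logarithmic, and in general no better \cite{ABRV,DR}. In the classical theory of regularization, uniqueness implies convergence, and a source condition is needed only to obtain a rate \cite{EKN,HKPS}. This theory does not apply to \eqref{P}, because a bound on the volume gives no compactness in $\OO$. Minimizing sequences may develop fine perforations \cite{CM,BD}.

The aim of this paper is to show that for \eqref{P} a source condition decides convergence itself. We assume $f\ge\beta(0)$ throughout. For a compact set $K\subset\Od$, condition $S(K)$ requires a solution of
\begin{equation}\label{eq:S}
\begin{aligned}
&\Delta p\in\partial\beta(\yd)\,p,\quad p>0&&\text{in }\Od\setminus K,\\
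&p=0,\quad \partial_\nu\yd\,\partial_\nu p=1&&\text{on }\partial\Od .
\end{aligned}
\end{equation}
Our main result is the following alternative (Theorem \ref{thm:main}), valid in every dimension $n\ge2$.
\begin{itemize}
\item If $S(\bar E)$ fails, then there are smooth domains of volume at most $|\Od|-\eps$, with $\eps>0$ fixed, that reproduce the data as accurately as one likes. Hence $\Od$ is not recovered as $\alpha\to0$, and it is not a local minimizer of \eqref{P} for any $y_d$ and $\alpha$.
\item Suppose that $S(K)$ holds for a compact set $K\subset E$, that $\beta$ is convex on $[0,\infty)$, and that the data are smooth near $\partial\Od$ (Assumption \ref{ass2}). Then nearly optimal shapes in a neighborhood of $\Od$ converge to $\Od$ at the rate $\sqrt\alpha+\delta/\sqrt\alpha$, where $\delta$ is the noise level. The neighborhood is taken with respect to $|\Omega\sd\Od|$, so it contains shapes of every topology.
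\end{itemize}
Under the assumptions of the second item, local recovery from all neighborhoods of $K$ is therefore equivalent to $S(K)$, and it always comes with an algebraic rate (Corollary \ref{cor:equiv}). The restriction to a neighborhood of $\Od$ cannot be dropped in general (Remark \ref{rem:limits}). We remove it when $E$ is large, and also under star-shapedness and monotonicity conditions (Theorem \ref{thm:global}).

In three situations we obtain explicit global answers. For $f=1$ and $\beta=\max\{\cdot,0\}$, a $C^3$ domain is a global minimizer of \eqref{P} for some $E\Subset\Od$, $y_d$ and $\alpha$ exactly when it is analytic (Corollary \ref{cor:analytic}). For $f=1$ and $\beta=0$, an ellipse is recovered from a convex set $E$ exactly when both foci lie in $\bar E$, and the analogue holds for ellipsoids (Theorem \ref{thm:ell}). For the same equation, a small observation set yields nearly a ball, whatever $\Od$ is, provided that this ball fits into $D$ (Corollary \ref{cor:ball}).

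Two ideas enter the proofs. The first is that a perforated screen around $E$ can absorb any excess of flux. This turns the ill-posed constraint $y_\Omega=\yd$ in $E$ into an inequality with a Slater point, and \eqref{eq:S} is the resulting multiplier rule. We rely here on the homogenization results of \cite{CM,DM}. The description of relaxed states as subsolutions and the sign condition on the adjoint state go back to \cite{CD} and \cite{BD}, respectively. The role of $p$ resembles that of a dual certificate in sparse regularization \cite{GHS}.

The second idea is an exact formula for the volume of an arbitrary competitor (Lemma \ref{lem:id}). It comes from embedding the pair $(\yd,p)$ into a one-parameter family and testing the state equation with a nonlinear function of the state. This adapts the field method of Weierstrass and Hilbert to a problem that is not the minimization of an energy. For calibrations in other free interface problems, see \cite{ABD,HL}. Second-order shape calculus gives minimality among smooth perturbations \cite{DL}, and for energy functionals the passage to arbitrary sets was achieved by free boundary regularity theory in \cite{BDV,AKN}. The boundary condition in \eqref{eq:S} has been studied from that point of view in \cite{ACS,MTV,BMMTV}. Our estimates need no regularity of the competitors.

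The formula also yields a geometric inequality that we have not found in the literature. If the torsion function of a bounded open set dominates that of an ellipsoid on the focal ellipsoid, then the set has at least the volume of the ellipsoid. For a ball the focal ellipsoid is the center, and the statement is Talenti's bound \cite{T}.

Section \ref{sec:2} fixes the setting and collects basic facts on the source condition and on relaxed states. Section \ref{sec:3} constructs smaller shapes with the same data. Section \ref{sec:4} contains the volume formula and the lower bounds derived from it. The main results are stated and proved in Section \ref{sec:5}.

\section{The shape optimization problem}\label{sec:2}
The first assumption is in force throughout. The second is used only where we say so.

\begin{assumption}[The data]\label{ass1}
The set $D\subset\R^n$, $n\ge2$, is open and bounded. The function $\beta:\R\to\R$ is nondecreasing and locally Lipschitz. The function $f$ is bounded and Lipschitz on $\R^n$, and $f\ge\beta(0)$. The true shape $\Od\Subset D$ is a domain of class $C^2$ on which $f\not\equiv\beta(0)$.
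\end{assumption}

\begin{assumption}[Convexity and smoothness at the boundary]\label{ass2}
The boundary $\partial\Od$ is of class $C^\infty$, and $f$ is $C^\infty$ near it. The function $\beta$ is convex on $[0,\infty)$, and its restriction to some interval $[0,t_0]$, $t_0>0$, is $C^\infty$.
\end{assumption}

Every convex, nondecreasing, piecewise linear $\beta$ with finitely many kinks is allowed. Nothing is assumed about the set on which the state takes the value of a kink.

For an open set $\Omega\subset D$, the state $y_\Omega\in H^1_0(\Omega)\cap L^\infty(\Omega)$ is nonnegative, and we extend it by zero. We write $\yd:=y_{\Od}$, $u:=\yd|_{\Od}$ and $\Gamma:=\partial\Od$. The outer normal is $\nu$, and $d$ is the signed distance to $\Gamma$, negative in $\Od$. We fix an exponent $m\in(n,\infty)$. Then $u\in W^{2,m}(\Od)$, $u>0$ in $\Od$, and $\partial_\nu u<0$ on $\Gamma$. For these and other standard elliptic facts we refer to \cite{GT}.

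\subsection{The notion of recovery}
An \emph{observation set} is a nonempty open set $E\Subset\Od$. For $\sigma\in(0,\infty]$ we put
\[
\OO_\sigma:=\{\Omega\in\OO:\ |\Omega\sd\Od|<\sigma\}.
\]
Since \eqref{P} need not have a solution, we work with \emph{$\eta$-minimizers} in $\OO_\sigma$. These are the shapes $\Omega\in\OO_\sigma$ with $J_\alpha(\Omega)\le\inf_{\OO_\sigma}J_\alpha+\eta$.

\begin{definition}[Recovery]\label{def:rec}
Let $y_d=\yd|_E$. A \emph{reconstruction} in $\OO_\sigma$ is a sequence of $\eta_k$-minimizers $\Omega_k$ of $J_{\alpha_k}$ in $\OO_\sigma$, where $\alpha_k\to0$ and $\eta_k/\alpha_k\to0$. We say that $\Od$ is \emph{locally recovered} from $E$ if, for some $\sigma>0$, every reconstruction in $\OO_\sigma$ satisfies $|\Omega_k\sd\Od|\to0$. It is \emph{recovered} if this holds with $\sigma=\infty$.
\end{definition}

\begin{remark}[Uniqueness]
The data determine the shape. Indeed, let $\Omega\in\OO$ and $y_\Omega=\yd$ in $E$. By unique continuation \cite{A}, the two states agree on a component of $\Omega\cap\Od$. Each state is positive in its domain and vanishes on the boundary. So this component has no boundary point in $\Omega$ or in $\Od$, and $\Omega=\Od$.
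\end{remark}

\begin{remark}[Level set parametrizations]
The sets $\OO_\sigma$ correspond to the $L^2$ neighborhoods of shape functions used in \cite{B1}. Let $\Od=\{\phi^\dagger<0\}$ and $\Omega=\{\phi<0\}$ with admissible shape functions. If $\phi\to\phi^\dagger$ in $L^2(D)$, then $|\Omega\sd\Od|\to0$ by \cite[Lem.~A.1]{B1}. Conversely, $((\phi^\dagger)^2+\eps^2)^{1/2}\tanh(\phi/\eps)$ is another shape function for $\Omega$. As $\eps\to0$, its squared $L^2$ distance to $\phi^\dagger$ tends to $4\int_{\Omega\sd\Od}(\phi^\dagger)^2$.
\end{remark}

\subsection{The source condition}
Let $\partial\beta(t)$ be the closed interval between the lower and the upper limit of $(\beta(s)-\beta(t))/(s-t)$ as $s\to t$. For convex $\beta$ this is the subdifferential. We write $\partial\beta(u(x))=[\zeta_-(x),\zeta_+(x)]$. The functions $\zeta_\pm$ are bounded and nonnegative. At almost every point, either $\nabla u=0$ or $\beta$ is differentiable at $u(x)$. Hence
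\begin{equation}\label{eq:chain}
\nabla(\beta(u))=\zeta\nabla u\quad\text{a.e., whenever }\zeta_-\le\zeta\le\zeta_+ .
\end{equation}

\begin{definition}[Source condition]
Let $K\subset\Od$ be compact and nonempty. Condition $S(K)$ holds if \eqref{eq:S} has a solution $p\in W^{2,m}_{\rm loc}(\overline{\Od}\setminus K)$.
\end{definition}

Let $G(K)$ be the union of those components of $\Od\setminus K$ whose closure meets $\Gamma$. We introduce the convex cones
\begin{align*}
\PP(K)&:=\{p\in W^{2,m}_{\rm loc}(G(K)\cup\Gamma):\ p\ge0,\ \ \zeta_-p\le\Delta p\le\zeta_+p,\ \ p|_\Gamma=0\},\\
\CC(K)&:=\{\partial_\nu u\,\partial_\nu p:\ p\in\PP(K)\}\subset L^2(\Gamma).
\end{align*}

\begin{lemma}\label{lem:cone}
\begin{enumerate}
\item[(a)] The cone $\CC(K)$ is closed, and $\|\theta\|_{L^2(\Gamma)}\le C\int_\Gamma\theta$ for all $\theta\in\CC(K)$.
\item[(b)] $S(K)$ holds if and only if $1\in\CC(K)$.
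\item[(c)] If compact sets $K_j\subset\Od$ decrease to $K$ and $S(K_j)$ holds for all $j$, then $S(K)$ holds.
\end{enumerate}
\end{lemma}
\begin{proof}
Each $p\in\PP(K)$ solves $\Delta p=\zeta p$ with $0\le\zeta\le\|\zeta_+\|_\infty$. Fix a thin collar $\{-\tau\le d<0\}$ disjoint from $K$. By Hopf's barrier, $|\nabla p|$ on a component of $\Gamma$ is at least a fixed multiple of the minimum of $p$ on the corresponding component of $\{d=-\tau\}$. Harnack's inequality, the maximum principle in the collar and the $W^{2,m}$ estimates then give
\begin{equation}\label{eq:harnack}
\|p\|_{W^{2,m}(X)}\le C_X\int_\Gamma|\nabla p|
\end{equation}
for every open $X$ with $\bar X\subset G(K)\cup\Gamma$. The conditions defining $\PP(K)$ are preserved under weak convergence in $W^{2,m}_{\rm loc}$. This proves (a).

Let $p\in\PP(K)$ satisfy $\partial_\nu u\,\partial_\nu p=1$. Then $p>0$ in $G(K)$ by the strong maximum principle. On the other components of $\Od\setminus K$ we take the solution of $\Delta p=\zeta_+p$ in $\Od$ with boundary value $1$. This proves the nontrivial implication in (b).

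Every compact subset of $G(K)\cup\Gamma$ lies in $G(K_j)\cup\Gamma$ for large $j$. So (c) follows from \eqref{eq:harnack}, a diagonal argument and (b).
\end{proof}

\subsection{Relaxed states}
Let $\VV$ be the set of all nonnegative $v\in H^1(\R^n)\cap L^\infty(\R^n)$ that vanish a.e.\ outside $D$ and satisfy
\[
\mu_v:=\Delta v-\beta(v)+f\ge0\quad\text{in }\mathcal D'(\R^n).
\]
We write $A_v:=\{v>0\}$. The pairing $\langle\mu_v,q\rangle$ is defined for all compactly supported $q\in H^1(\R^n)$, and it is nonnegative if $q\ge0$.

\begin{lemma}\label{lem:V}
\begin{enumerate}
\item[(a)] $y_\Omega\in\VV$ for every open set $\Omega\subset D$.
\item[(b)] $\VV$ is bounded in $H^1\cap L^\infty$ and compact in $L^2$. If $v_k\to v$ in $L^2$, then $|A_v\setminus A_{v_k}|\to0$.
\item[(c)] For $v\in\VV$ and $r>0$ one has $v(x)\le|B_r|^{-1}\int_{B_r(x)}v+Cr^2$ a.e., with $C$ independent of $v$ and $r$.
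\item[(d)] If $v\in\VV$ vanishes a.e.\ outside $\Od$ and equals $\yd$ on an observation set, then $v=\yd$.
\end{enumerate}
\end{lemma}
\begin{proof}
Test the equation for $y=y_\Omega$ with $\varphi\min\{y/\eps,1\}$, where $0\le\varphi\in C_c^\infty(\R^n)$, and let $\eps\to0$. This gives $\int\nabla y\cdot\nabla\varphi\le\int_{\{y>0\}}(f-\beta(y))\varphi$. Since $f\ge\beta(0)$, (a) follows.

Every $v\in\VV$ satisfies $-\Delta v\le\|f-\beta(0)\|_\infty$. This yields (c) and the bounds in (b). The set $\VV$ is closed in $L^2$, and the last claim in (b) follows from convergence in measure.

In (d), the function $u-v\in H^1_0(\Od)$ is a supersolution for $-\Delta+\zeta$ with some bounded $\zeta\ge0$. It is therefore nonnegative. As it vanishes on an open set, it vanishes identically.
\end{proof}

We say that $E$ has property \eqref{U} if
\begin{equation}\tag{$U$}\label{U}
v\in\VV,\quad v=\yd\text{ in }E,\quad |A_v|\le|\Od|\qquad\Longrightarrow\qquad v=\yd .
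\end{equation}

\begin{lemma}\label{lem:U}
If $E$ has property \eqref{U}, then $\Od$ is recovered from $E$.
\end{lemma}
\begin{proof}
Compare a reconstruction with $\Od$. We get $y_{\Omega_k}\to\yd$ in $L^2(E)$ and $\limsup|\Omega_k|\le|\Od|$. By Lemma \ref{lem:V}(b) and \eqref{U}, $y_{\Omega_k}\to\yd$ in $L^2(\R^n)$. Hence $|\Od\setminus\Omega_k|\to0$, and the volume bound gives the claim.
\end{proof}

\section{Smaller shapes with the same data}\label{sec:3}
We use the following result of Dal Maso and Malusa \cite{DM}, which extends the construction of \cite{CM}. Let $A$ be a bounded domain, and let $\mu\in H^{-1}(A)$ be a nonnegative measure with compact support in $A$. Then there are sets $T_k$, each a finite union of disjoint closed balls within distance $o(1)$ of $\operatorname{supp}\mu$, with this property: for every $\xi\in L^2(A)$, the solutions of $-\Delta y=\xi$ in $H^1_0(A\setminus T_k)$ converge weakly in $H^1_0(A)$ to the solution of $-\Delta y+\mu y=\xi$.

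\begin{lemma}[Screens]\label{lem:screen}
Let $F$ be a smooth open set with $E\Subset F\Subset\Od$ and outer normal $\nu_F$. Let $A$ be a $C^2$ domain with $F\Subset A\Subset D$, and let $v$ solve
\begin{equation}\label{eq:ext}
-\Delta v+\beta(v)=f\ \text{ in }A\setminus\bar F,\qquad v=u\ \text{ on }\partial F,\qquad v=0\ \text{ on }\partial A .
\end{equation}
If $\partial_{\nu_F}v\ge\partial_{\nu_F}u$ on $\partial F$, then there are $\Omega_k\in\OO$ with $\Omega_k\subset A$, $|A\setminus\Omega_k|\to0$ and $y_{\Omega_k}\to\yd$ in $L^2(E)$.
\end{lemma}
\begin{proof}
Extend $v$ by $u$ in $F$. Then $-\Delta v+\beta(v)+\mu v=f$ in $A$, where
\[
\mu:=u^{-1}(\partial_{\nu_F}v-\partial_{\nu_F}u)\,\mathcal H^{n-1}|_{\partial F}\ge0 .
\]
For large $k$ the sets $\Omega_k:=A\setminus T_k$ belong to $\OO$, and $|T_k|\to0$. Let $y$ be an $L^2$ limit point of $y_{\Omega_k}$. Along the corresponding subsequence, $f-\beta(y_{\Omega_k})\to f-\beta(y)$ in $L^2(A)$. So $y$ solves the same equation as $v$, and $y=v$ by monotonicity.
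\end{proof}

\begin{proposition}\label{prop:fail}
Suppose that $S(\bar E)$ fails. Then for every $\sigma>0$ there are $\eps>0$ and $\Omega_k\in\OO_\sigma$ such that
\[
|\Omega_k|\le|\Od|-\eps,\qquad y_{\Omega_k}\to\yd\ \text{ in }L^2(E).
\]
\end{proposition}
\begin{proof}
\emph{(I) Choice of a deformation.} By Lemma \ref{lem:cone}(b,c) there is a smooth open set $F$ with $E\Subset F\Subset\Od$ and $1\notin\CC(\bar F)$. After filling the cavities of $F$ we may assume that $G:=\Od\setminus\bar F$ equals $G(\bar F)$. Separation in $L^2(\Gamma)$ gives $\rho_0$ with $\int_\Gamma\rho_0<0$ and $\int_\Gamma\rho_0\theta\ge0$ for all $\theta\in\CC(\bar F)$. Take $\kappa>0$ small and $\rho$ close enough to $\rho_0+2\kappa$ in $L^2(\Gamma)$. By Lemma \ref{lem:cone}(a),
\begin{equation}\label{eq:sep}
\int_\Gamma\rho<0,\qquad\int_\Gamma\rho\,\theta\ge\kappa\int_\Gamma\theta\quad\forall\,\theta\in\CC(\bar F).
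\end{equation}
By density we can choose $\rho=V\cdot\nu$ with $V\in C_c^\infty(D\setminus\bar F;\R^n)$. Put $\Phi_t:=\mathrm{id}+tV$. For small $t>0$ the domain $\Phi_t(\Od)$ belongs to $\OO_{\sigma/2}$ and has smaller volume than $\Od$.

\emph{(II) Linearization.} Let $v_t$ solve \eqref{eq:ext} with $A=\Phi_t(\Od)$. These functions are uniformly bounded. Set $z_t:=(v_t\circ\Phi_t-u)/t\in H^1_0(G)$. Pull the equation back to $G$, subtract the equation for $u$ and test with $z_t$. Since $\beta$ is monotone and $f$ is Lipschitz, $z_t$ is bounded in $H^1_0(G)$.

Write $\beta(v_t\circ\Phi_t)-\beta(u)=t\zeta_tz_t$, with $\zeta_t:=\zeta_+$ where $z_t=0$. Along a sequence $t\to0$ we have $z_t\rightharpoonup z$ in $H_0^1(G)$, $v_t\circ\Phi_t\to u$ a.e., and $\zeta_t\rightharpoonup\zeta$ weakly$^*$ in $L^\infty(G)$. Fatou's lemma gives $\zeta_-\le\zeta\le\zeta_+$. For $\varphi\in C_c^\infty(G)$ the limit satisfies
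\begin{align*}
\int_G\nabla z\cdot\nabla\varphi+\zeta z\varphi
={}&\int_G\big(DV+DV^{\top}-(\dv V)I\big)\nabla u\cdot\nabla\varphi\\
&+\int_G\big(\nabla f\cdot V+(f-\beta(u))\dv V\big)\varphi .
\end{align*}
An integration by parts and \eqref{eq:chain} show that $V\cdot\nabla u$ satisfies the same identity. Thus $h:=z-V\cdot\nabla u$ solves
\begin{equation}\label{eq:h}
-\Delta h+\zeta h=0\ \text{ in }G,\qquad h=0\ \text{ on }\partial F,\qquad h=-\rho\,\partial_\nu u\ \text{ on }\Gamma .
\end{equation}
Near $\partial F$ we have $\Phi_t=\mathrm{id}$ and $\Delta z_t=\zeta_tz_t$, and $z_t=0$ on $\partial F$. So $z_t$ is bounded in $W^{2,m}$ there. Along our sequence it follows that
\begin{equation}\label{eq:flux}
t^{-1}(\partial_{\nu_F}v_t-\partial_{\nu_F}u)\to\partial_{\nu_F}h\quad\text{uniformly on }\partial F .
\end{equation}

\emph{(III) The sign of the flux.} Let $h_1$ solve \eqref{eq:h} with $\rho$ replaced by $1$. Every component of $G$ touches $\Gamma$, so $\partial_{\nu_F}h_1>0$ on $\partial F$ by Hopf's lemma. Given a smooth function $\lambda\ge0$ on $\partial F$, let $p$ solve $\Delta p=\zeta p$ in $G$ with $p=\lambda$ on $\partial F$ and $p=0$ on $\Gamma$. Then $p\in\PP(\bar F)$. Green's formula and \eqref{eq:sep} give
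\[
\int_{\partial F}\lambda\,\partial_{\nu_F}h=\int_\Gamma\rho\,\partial_\nu u\,\partial_\nu p\ge\kappa\int_\Gamma\partial_\nu u\,\partial_\nu p=\kappa\int_{\partial F}\lambda\,\partial_{\nu_F}h_1 .
\]
Hence $\partial_{\nu_F}h\ge\kappa\,\partial_{\nu_F}h_1>0$. By \eqref{eq:flux}, Lemma \ref{lem:screen} applies to $A=\Phi_t(\Od)$ for some small $t>0$. The claim follows with $\eps:=|\Od|-|A|$.
\end{proof}

\section{Lower bounds for the volume}\label{sec:4}
In this section Assumption \ref{ass2} is satisfied, and $\beta'$ denotes the right derivative of $\beta$ on $[0,\infty)$.

\subsection{A formula for the volume}
Let $I$ be an open interval, and let $U,P\in C^1(\R^n\times I)\cap W^{2,1}_{\rm loc}(\R^n\times I)$ be functions of $(x,s)$. A dot denotes $\partial_s$, while $\nabla$, $\dv$ and $\Delta$ act on $x$. Suppose that there is a measurable function $c_0$ such that, for a.e.\ $x$,
\[
U(x,c_0(x))=P(x,c_0(x))=0,\qquad P(x,s)\ge0\ \text{ for }s\ge c_0(x).
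\]
A \emph{lift} of $v\in\VV$ is a function $c\in H^1_{\rm loc}(\R^n)$, locally with values in a compact subset of $I$, such that
\[
c\ge c_0,\qquad v=U(\cdot,c),\qquad c=c_0\ \text{ a.e.\ outside }A_v .
\]
We put $a(x):=(\nabla U\cdot\nabla P)(x,c_0(x))$ and
\[
R:=-\dot U\Delta P+P\,\partial_s(\beta(U))+\dot P\,\big(-\Delta U+\beta(U)-f\big).
\]

\begin{lemma}\label{lem:id}
Suppose that $\yd$ has a lift $c^\dagger$ that is constant in $\Od$. If $c$ is a lift of $v\in\VV$ and $q:=P(\cdot,c)$, then
\begin{equation}\label{eq:id}
\int(\chi_{A_v}-\chi_{\Od})\,a\,dx=\langle\mu_v,q\rangle+\int_{A_v}(\dot U\dot P)(x,c)\,|\nabla c|^2\,dx+\int\!\!\int_{c^\dagger(x)}^{c(x)}R\,ds\,dx .
\end{equation}
\end{lemma}
\begin{proof}
Set
\[
L:=\nabla U\cdot\nabla P+(\beta(U)-f)P,\qquad T:=\dot P\,\nabla U+\dot U\,\nabla P .
\]
Both are continuous and belong to $W^{1,1}_{\rm loc}$, and $\dot L-\dv T=R$. Put $\mathcal I(c):=L(x,c)+T(x,c)\cdot\nabla c$. We claim that
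\begin{equation}\label{eq:gauss}
\int\big(\mathcal I(c)-\mathcal I(c^\dagger)\big)\,dx=\int\!\!\int_{c^\dagger(x)}^{c(x)}(\dot L-\dv T)\,ds\,dx .
\end{equation}
For arbitrary smooth $L$ and $T$, this says that the divergence of the compactly supported $H^1$ field $x\mapsto\int_{c^\dagger(x)}^{c(x)}T\,ds$ has integral zero. The general case follows by mollifying $L$ and $T$.

The chain rule gives $\nabla v=\nabla U+\dot U\nabla c$ and $\nabla q=\nabla P+\dot P\nabla c$. Therefore
\[
\mathcal I(c)=\nabla v\cdot\nabla q+(\beta(v)-f)q-\dot U\dot P|\nabla c|^2 .
\]
The first two terms integrate to $-\langle\mu_v,q\rangle$. Outside $A_v$ we have $\nabla v=\nabla q=0$ a.e., and so $\dot U\dot P|\nabla c|^2=a$ there. The same computation applies to $c^\dagger$. In that case the pairing vanishes, because $P(\cdot,c^\dagger)\in H^1_0(\Od)$, and $\nabla c^\dagger=0$ in $\Od$. Inserting this into \eqref{eq:gauss} gives \eqref{eq:id}.
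\end{proof}

\subsection{States close to the true state}

\begin{proposition}\label{prop:local}
Let $S(K)$ hold for a compact set $K\subset E$. Then there are $g\in L^\infty(E)$ and $r_0,C>0$ such that every $v\in\VV$ with $\|v-\yd\|_{L^2(\R^n)}\le r_0$ satisfies
\begin{equation}\label{eq:local}
\frac1C\,|A_v\sd\Od|^2\le|A_v|-|\Od|-\int_Eg\,(v-\yd)+C\int_E(v-\yd)^2 .
\end{equation}
\end{proposition}
\begin{proof}
\emph{(I) The family.} Let $p$ solve \eqref{eq:S}. Replace it by $(1-\chi)p+\chi$, where $\chi\in C_c^\infty(E;[0,1])$ equals $1$ near $K$. Now $p>0$ in all of $\Od$. For a suitable selection $\zeta\in\partial\beta(u)$, the function $g:=-\Delta p+\zeta p$ is bounded and vanishes outside $E$.

By Assumption \ref{ass2}, $u$ and $p$ are smooth near $\Gamma$, up to the boundary. Hence so is $w:=p/u$. Moreover $w>0$ in $\overline{\Od}$, $\Delta w$ is bounded, and $w|\nabla u|^2=1$ on $\Gamma$. Extend $u$ and $w$ smoothly across $\Gamma$ to $\R^n$, with $u<0$ and $w>0$ outside $\overline{\Od}$. The function
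\[
e:=-\Delta(wu)+w\,(-\Delta u+\beta(0)-f)
\]
is smooth near $\Gamma$ and vanishes on $\Gamma$. So $|e|\le C_1|u|$ near $\Gamma$.

For a smooth function $\psi>0$ we take $I=\R$ and
\[
U:=u+s\psi,\qquad P:=wU,\qquad c_0:=-u/\psi .
\]
With $h:=v-u$, the lifts are $c=h/\psi$ and $c^\dagger=\max\{c_0,0\}$. We have $q=wv$ and $a=w|\nabla u-u\nabla\psi/\psi|^2$. Put $b:=-\psi\Delta(w\psi)-w\psi\Delta\psi$.

We choose $\psi=1+k_1d-k_2d^2$ near $\Gamma$. On $\Gamma$ this gives
\[
a=1,\qquad\partial_\nu a=\partial_\nu(w|\nabla u|^2)-2k_1,
\]
and $b-4k_2w$ does not depend on $k_2$ there. Take first $k_1$ and then $k_2$ large. We obtain $\tau,\kappa>0$ with
\begin{equation}\label{eq:layer}
(1-a)\operatorname{sign}d\ge\kappa|d|,\qquad b\ge1+C_1\psi^2,\qquad|e|\le C_1|u|\qquad\text{in }\{|d|\le\tau\}.
\end{equation}
Finally, multiply $w$ by a smooth factor with values in $(0,1]$ that equals $1$ on $\{d\le\tau/2\}$ and is small enough on $\{d\ge\tau\}$. Then \eqref{eq:layer} still holds for $-\tau\le d\le\tau/2$, and $1-a$ has a positive lower bound on $D\cap\{d\ge\tau/2\}$.

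\emph{(II) A lower bound.} We estimate the last term of \eqref{eq:id}. On its region of integration, $U$ is nonnegative and bounded. For $x\in\Od$,
\[
R=\psi g+sb+\Big[\psi p\,(\beta'(U)-\zeta)+sw\psi^2\beta'(U)+w\psi\,(\beta(U)-\beta(u))\Big].
\]
The bracket has the sign of $s$, because $\beta$ is convex and nondecreasing. Hence $\int_0^cR\,ds\ge gh+bc^2/2$ in $\Od$.

For $0<d<\tau/2$ we have $c\ge c^\dagger=|u|/\psi$. For $s\ge c^\dagger$ we get $R\ge sb+\psi e\ge s(b-C_1\psi^2)\ge0$.

On $D\cap\{d\ge\tau/2\}$ the function $R$ is bounded, so $\int_{c^\dagger}^cR\,ds\ge-Cv$. By Lemma \ref{lem:V}(c), we can choose $r_0$ so small that $Cv\le(1-a)/2$ on this set.

Let $X:=\{d<-\tau\}$. On $X\setminus A_v$ the function $h^2=u^2$ has a positive lower bound, so $|1-a|+|d|\le Ch^2$ there. Now add $\int(\chi_{A_v}-\chi_{\Od})(1-a)$ to both sides of \eqref{eq:id} and collect the estimates. We obtain $\kappa_1,C_2>0$ with
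\begin{equation}\label{eq:garding}
|A_v|-|\Od|-\int_Egh\ge\kappa_1N(v)-C_2\int_Xh^2,
\end{equation}
where
\[
N(v):=\int_{A_v\sd\Od}|d|+\int_{A_v\cap\Od}|\nabla c|^2+\int_{\Od}c^2+\langle\mu_v,wv\rangle .
\]

\emph{(III) Unique continuation.} We claim that, for $r_0$ small and $C$ large,
\begin{equation}\label{eq:ehrling}
C_2\int_Xh^2\le\frac{\kappa_1}2N(v)+C\int_Eh^2 .
\end{equation}
Otherwise there are $v_k\in\VV$ such that $h_k:=v_k-u$ and $t_k:=\|h_k\|_{L^2(X)}$ satisfy
\[
0<t_k\to0,\qquad N(v_k)=O(t_k^2),\qquad\|h_k\|_{L^2(E)}=o(t_k).
\]
On a compact subset of $\Od$ we have $|\nabla h_k|^2=|\nabla u|^2\le C|d|$ a.e.\ outside $A_{v_k}$. So $h_k/t_k$ is bounded in $H^1_{\rm loc}(\Od)$. A subsequence converges weakly in this space to some $\bar h$, with $\|\bar h\|_{L^2(X)}=1$ and $\bar h=0$ in $E$.

In $\Od$ we have $\mu_{v_k}=\Delta h_k-\zeta_kh_k$ with uniformly bounded $\zeta_k$. For $\varphi\in C_c^\infty(\Od)$ write $\varphi=(\varphi/u)v_k-(\varphi/u)h_k$. Since $\mu_{v_k}\ge0$,
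\[
|\langle\mu_{v_k},\varphi\rangle|\le C\langle\mu_{v_k},wv_k\rangle+C\int_{\operatorname{supp}\varphi}\big(|\nabla h_k|^2+h_k^2\big)=O(t_k^2).
\]
Dividing by $t_k$, we find $\Delta\bar h=\bar\zeta\bar h$ in $\Od$ for some bounded $\bar\zeta$. As $\Od$ is connected, unique continuation \cite{A} gives $\bar h=0$. This contradiction proves \eqref{eq:ehrling}.

Since $|D\cap\{|d|<t\}|\le Ct$ for all $t>0$, we have $|A_v\sd\Od|^2\le CN(v)$. So \eqref{eq:local} follows from \eqref{eq:garding} and \eqref{eq:ehrling}.
\end{proof}

\subsection{Star-shaped configurations}
For the family of dilations, no closeness to $\yd$ is needed.

\begin{assumption}[Radial monotonicity]\label{ass3}
One has $x\cdot\nu>0$ on $\Gamma$ and $x\cdot\nabla f\le0$ a.e.\ in $\R^n$. The compact set $K\subset\Od$ is star-shaped with respect to $0\in K$. There are $p\in W^{2,m}(\Od)$ and a selection $\zeta\in\partial\beta(u)$ such that $p$ solves \eqref{eq:S}, and $g:=-\Delta p+\zeta p$ satisfies
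\[
g\ge0,\quad x\cdot\nabla p\le0\quad\text{in }\Od,\qquad\qquad g=0,\quad x\cdot\nabla p<0\quad\text{in }\Od\setminus K .
\]
\end{assumption}

Under this assumption, extend $u$ and $p$ to $W^{2,m}(\R^n)$. Take $I=(0,\infty)$ and
\[
U(x,s):=s^2u(x/s),\qquad P(x,s):=p(x/s),\qquad c_0(x):=\inf\{s>0:x\in s\Od\}.
\]
Then $a\equiv1$ by the boundary condition in \eqref{eq:S}.

\begin{proposition}\label{prop:star}
Let Assumption \ref{ass3} hold. Every $v\in\VV$ with $v\ge\yd$ a.e.\ in a neighborhood of $K$ has a lift $c$, and
\begin{equation}\label{eq:star}
|A_v|-|\Od|\ge\int_{A_v}(\dot U\dot P)(x,c)\,|\nabla c|^2\,dx\ge0 .
\end{equation}
Every observation set $E\supset K$ has property \eqref{U}.
\end{proposition}
\begin{proof}
The function $\omega:=2u-x\cdot\nabla u$ is positive on $\Gamma$. By \eqref{eq:chain}, $-\Delta\omega+\zeta\omega=2\zeta u-x\cdot\nabla f\ge0$. So $\omega>0$ in $\overline{\Od}$. For $s\ge c_0(x)$, $s>0$, and $z:=x/s$ we get
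\[
\dot U=s\,\omega(z)>0,\qquad\dot P=-s^{-1}z\cdot\nabla p(z)\ge0 .
\]
Thus for $t\ge0$ the equation $U(x,s)=t$ has a unique solution $s\ge c_0(x)$, which is positive and locally Lipschitz in $(x,t)\ne(0,0)$. Since $v$ has a positive lower bound near the origin, it has a lift $c$. The lift of $\yd$ is $c^\dagger=\max\{1,c_0\}$.

For $s>c_0(x)$, with $g,\zeta,u,p$ evaluated at $z$,
\[
R=s^{-2}\dot Ug+\dot U\,\big(\beta'(s^2u)-s^{-2}\zeta\big)p+\dot P\,\big(\beta(s^2u)-\beta(u)+f(z)-f(sz)\big).
\]
The last two terms have the sign of $s-1$. If $c^\dagger(x)<s<c(x)$, then $s>1$, and so $R\ge0$. If $c(x)<s<c^\dagger(x)$, then $s<1$ and $v(x)<\yd(x)$. Up to a null set, this forces $x\notin K$. As $K$ is star-shaped, $z\notin K$ as well. So $g(z)=0$ and $R\le0$. In both cases $\int_{c^\dagger}^cR\,ds\ge0$, and \eqref{eq:star} follows from \eqref{eq:id}.

Now let $v=\yd$ in $E\supset K$ and $|A_v|\le|\Od|$. On $A_v\cap\{c<1\}$ we have $x/c\in\Od\setminus K$, hence $\dot P>0$. By \eqref{eq:star}, $\nabla c=0$ a.e.\ on this set. Outside $A_v$ we have $x\cdot\nabla c=c_0\ge0$ a.e. So $(1-c)_+$ is nonincreasing along almost every ray, and it vanishes near the origin. Therefore $c\ge1$, that is, $v\ge\yd$. The volume bound now gives $|A_v\sd\Od|=0$, and $v=\yd$ by Lemma \ref{lem:V}(d).
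\end{proof}

\subsection{Ellipsoids}\label{sec:ell}
Let $f\equiv1$ and $\beta\equiv0$. For $\ell_1\ge\dots\ge\ell_n>0$ consider the ellipsoid $\EE:=\{\sum_ix_i^2/\ell_i^2<1\}$. Its \emph{focal ellipsoid} is
\[
K_\EE:=\Big\{x:\ x_i=0\text{ whenever }\ell_i=\ell_n,\quad\sum_{\ell_i>\ell_n}\frac{x_i^2}{\ell_i^2-\ell_n^2}\le1\Big\}.
\]
In the plane this is the segment between the foci. In $\EE$, the state is the polynomial $u=u_0(1-\sum_ix_i^2/\ell_i^2)$ with a constant $u_0>0$. We regard $u$ as defined on $\R^n$.

For $x\notin K_\EE$ let $\xi(x)>-\ell_n^2$ be the root of $\sum_ix_i^2/(\ell_i^2+\xi)=1$, and put
\[
p_0(x):=\frac{\ell_1\cdots\ell_n}{4u_0}\int_{\xi(x)}^0\prod_i(\ell_i^2+t)^{-1/2}\,dt .
\]
Up to constants this is the classical conductor potential of an ellipsoid, and it is harmonic outside $K_\EE$ (see \cite{Ke} for $n=3$; the computation is the same in all dimensions). With $Q:=\sum_ix_i^2/(\ell_i^2+\xi)^2$, implicit differentiation gives $|\nabla\xi|=2Q^{-1/2}$ and $x\cdot\nabla\xi=2/Q$. On $\partial\EE$ we have $|\nabla u|=2u_0Q^{1/2}$. Hence
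\begin{equation}\label{eq:p0}
p_0=0,\quad\partial_\nu u\,\partial_\nu p_0=1\quad\text{on }\partial\EE,\qquad x\cdot\nabla p_0<0\quad\text{outside }K_\EE .
\end{equation}
Moreover, $p_0(x)\to\sup p_0\in(0,\infty]$ as $x\to K_\EE$.

Let $0<t_1<t_2<\sup p_0$. Let $\phi$ be smooth, concave and nondecreasing, with $\phi(t)=t$ for $t\le t_1$ and $\phi$ constant for $t\ge t_2$. Then $p:=\phi(p_0)$ extends smoothly across $K_\EE$, and $-\Delta p=-\phi''(p_0)|\nabla p_0|^2\ge0$. So Assumption \ref{ass3} holds for $\Od=\EE$, with $K$ the solid confocal ellipsoid $K_\EE\cup\{p_0\ge t_1\}$. These sets shrink to $K_\EE$ as $t_1\uparrow\sup p_0$.

\begin{proposition}\label{prop:ell}
Let $f\equiv1$ and $\beta\equiv0$. Let $v_k\in\VV$, and suppose that each $v_k$ satisfies $v_k\ge y_\EE$ a.e.\ in some neighborhood of $K_\EE$. Then $|A_{v_k}|\ge|\EE|$. If $|A_{v_k}|\to|\EE|$, then $|A_{v_k}\sd\EE|\to0$.
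\end{proposition}
\begin{proof}
We may enlarge $D$ so that $\EE\Subset D$. Here $U=u+u_0(s^2-1)$. With $h_k:=v_k-u$, the lifts are $c_k=(1+h_k/u_0)^{1/2}$, and they are uniformly bounded on $D$. Apply \eqref{eq:star} and let $t_1\uparrow\sup p_0$. This gives
\[
|A_{v_k}|-|\EE|\ge\int_{A_{v_k}\cap\{x_n\ne0\}}\frac{-z\cdot\nabla p_0(z)}{2u_0c_k^2}\,|\nabla h_k|^2\,dx,\qquad z=x/c_k(x).
\]
By \eqref{eq:p0}, for each $\tau>0$ the weight has a positive lower bound on $A_{v_k}\cap\{|x_n|\ge\tau\}$, uniformly in $k$. In particular, the first claim holds.

Suppose that $|A_{v_k}|\to|\EE|$. Let $v$ be an $L^2$ limit point of $v_k$, and put $h:=v-u$. We have $v_k\nabla h_k\to0$ in $L^2(\{|x_n|\ge\tau\})$ for all $\tau>0$. Hence $\nabla h=0$ a.e.\ in $A_v$. Each $h_k$ is subharmonic and nonnegative near the origin. So $h$ has nonnegative mean on every ball centered at the origin.

Fix $0<t<u_0$. On the ellipsoid $\{u>t\}$, the inequality $h>-t$ implies $v>0$. So $(h+t)_+$ has zero gradient there and is constant. By the mean value bound, the constant is at least $t$. Thus $h\ge0$ on $\{u>t\}$. Letting $t\to0$, we get $\EE\subset A_v$ up to a null set. Lemma \ref{lem:V}(b) now gives $|\EE\setminus A_{v_k}|\to0$, and the claim follows.
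\end{proof}

\section{Recovery of shapes and the source condition}\label{sec:5}
We now state the main results. In the first theorem, $y_d\in L^2(E)$ is arbitrary and $\delta:=\|y_d-\yd\|_{L^2(E)}$.

\begin{theorem}\label{thm:main}
Let $E$ be an observation set.
\begin{enumerate}
\item[(a)] Suppose that $S(\bar E)$ fails. Then for every $\sigma\in(0,\infty]$ there is $\eps>0$ such that, for all $y_d$ and all $\alpha>0$,
\[
\inf_{\OO_\sigma}J_\alpha\le J_\alpha(\Od)-\alpha\eps ,
\]
and every $\eta$-minimizer in $\OO_\sigma$ satisfies $|\Omega|\le|\Od|-\eps+(\delta^2+\eta)/\alpha$. In particular, $\Od$ is not locally recovered from $E$.
\item[(b)] Suppose that Assumption \ref{ass2} holds and that $S(K)$ holds for a compact set $K\subset E$. Then there are $g\in L^\infty(E)$ and $\sigma,C>0$ such that
\begin{equation}\label{eq:main}
\frac1C\,|\Omega\sd\Od|^2\le|\Omega|-|\Od|-\int_Eg\,(y_\Omega-\yd)+C\int_E(y_\Omega-\yd)^2
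\end{equation}
for all open sets $\Omega\subset D$ with $|\Omega\setminus\Od|<\sigma$. For $\alpha\le1/(4C)$, every $\eta$-minimizer in $\OO_\sigma$ satisfies
\begin{equation}\label{eq:rate}
|\Omega\sd\Od|^2\le C\Big(\alpha\|g\|_{L^2(E)}^2+\frac{2\delta^2+\eta}{\alpha}\Big).
\end{equation}
In particular, $\Od$ is locally recovered from $E$. For the same $\alpha$ and $y_d=\yd+\alpha g/2$, it is the unique minimizer of $J_\alpha$ in $\OO_\sigma$.
\end{enumerate}
\end{theorem}
\begin{proof}
The first inequality in (a) is immediate from Proposition \ref{prop:fail}. The second follows from it, since $\alpha|\Omega|\le J_\alpha(\Omega)$ and $J_\alpha(\Od)=\delta^2+\alpha|\Od|$.

For (b), take $g$ and $r_0$ from Proposition \ref{prop:local}. We claim that there is $k\in\mathbb N$ with
\begin{equation}\label{eq:far}
|A_v|-|\Od|-\int_Eg\,(v-\yd)+k\int_E(v-\yd)^2\ge\frac1k
\end{equation}
for all $v\in\VV$ with $\|v-\yd\|_{L^2}\ge r_0$ and $|A_v\setminus\Od|<1/k$. Otherwise, by Lemma \ref{lem:V}(b), a sequence of counterexamples has a limit point $v\ne\yd$ with
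\[
v=\yd\text{ in }E,\qquad|A_v|\le|\Od|,\qquad|A_v\setminus\Od|=0 .
\]
This contradicts Lemma \ref{lem:V}(d).

Since $|A_v\sd\Od|\le|D|$, it follows that \eqref{eq:local} holds, with a larger $C$, whenever $|A_v\setminus\Od|<\sigma:=1/k$. For $v=y_\Omega$ we have $|\Omega|=|A_v|+|\Omega\setminus A_v|$ and
\[
|\Omega\sd\Od|^2\le2|A_v\sd\Od|^2+2|D|\,|\Omega\setminus A_v| .
\]
This gives \eqref{eq:main}.

Put $t:=\|y_\Omega-\yd\|_{L^2(E)}$. An $\eta$-minimizer satisfies $t^2/2-\delta^2+\alpha|\Omega|\le\delta^2+\alpha|\Od|+\eta$. For $\alpha\le1/(4C)$, the right-hand side of \eqref{eq:main} is therefore at most
\[
\frac{2\delta^2+\eta}\alpha+\|g\|_{L^2(E)}\,t-\frac{t^2}{4\alpha},
\]
and \eqref{eq:rate} follows. Finally, for $y_d=\yd+\alpha g/2$ and $\Omega\in\OO_\sigma$,
\[
J_\alpha(\Omega)-J_\alpha(\Od)=t^2+\alpha\Big(|\Omega|-|\Od|-\int_Eg\,(y_\Omega-\yd)\Big)\ge\frac\alpha C\,|\Omega\sd\Od|^2 .\qedhere
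\]
\end{proof}

The choice $\alpha\sim\delta$, $\eta\lesssim\delta^2$ in \eqref{eq:rate} gives $|\Omega\sd\Od|=O(\sqrt\delta)$. No bound on the perimeter or the number of holes of $\Omega$ is involved.

\begin{corollary}[Characterization of local recovery]\label{cor:equiv}
Let Assumption \ref{ass2} hold, and let $K\subset\Od$ be compact and nonempty. The following are equivalent.
\begin{enumerate}
\item[(i)] $S(K)$ holds.
\item[(ii)] $\Od$ is locally recovered from every observation set $E\supset K$.
\item[(iii)] $\Od$ is locally recovered from every observation set $E\supset K$, with a rate as in \eqref{eq:rate}.
\item[(iv)] For every observation set $E\supset K$ there are $y_d$ and $\alpha,\sigma>0$ such that $\Od$ minimizes $J_\alpha$ in $\OO_\sigma$.
\end{enumerate}
\end{corollary}
\begin{proof}
By Theorem \ref{thm:main}(b), (i) implies the other statements. By Theorem \ref{thm:main}(a), each of them implies $S(\bar E)$ for all $E\supset K$. Lemma \ref{lem:cone}(c) then gives (i).
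\end{proof}

\begin{theorem}[Global recovery]\label{thm:global}
Let Assumption \ref{ass2} and $S(K)$ hold. All conclusions of Theorem \ref{thm:main}(b) are valid with $\sigma=\infty$ in each of the following cases.
\begin{enumerate}
\item[(a)] $E$ contains a fixed observation set $E_0\supset K$, and $|\Od\setminus E|$ is below a positive threshold that depends only on $E_0$, $\Od$, $D$, $f$ and $\beta$.
\item[(b)] Assumption \ref{ass3} holds and $E\supset K$.
\end{enumerate}
\end{theorem}
\begin{proof}
If $E$ has property \eqref{U}, the proof of \eqref{eq:far} works without the restriction on $|A_v\setminus\Od|$. So it suffices to verify \eqref{U}. In case (b) this is Proposition \ref{prop:star}.

In case (a), let $r_0$ be the radius of Proposition \ref{prop:local} for $E_0$, and let $M$ bound $\VV$ in $L^\infty$. If $v=\yd$ in $E$ and $|A_v|\le|\Od|$, then $|A_v\setminus E|\le|\Od\setminus E|$. Hence $\|v-\yd\|_{L^2}^2\le2M^2|\Od\setminus E|$. If this is at most $r_0^2$, then \eqref{eq:local} gives $|A_v\sd\Od|=0$. So $v=\yd$ by Lemma \ref{lem:V}(d).
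\end{proof}

\begin{corollary}[The globally optimal shapes]\label{cor:analytic}
Let $f\equiv1$ and $\beta=\gamma\max\{\cdot,0\}$ with $\gamma\ge0$. For a domain $\Od\Subset D$ of class $C^3$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\partial\Od$ is real analytic.
\item[(ii)] $\Od$ is recovered from some observation set.
\item[(iii)] $\Od$ is a global minimizer of \eqref{P} for some observation set, some $y_d$ and some $\alpha>0$.
\end{enumerate}
In this case the data in (iii) can be chosen so that the minimizer is unique.
\end{corollary}
\begin{proof}
Each of (ii) and (iii) implies $S(\bar E)$ by Theorem \ref{thm:main}(a), and hence (i) by Lemma \ref{lem:analytic}. If (i) holds, then $u$ is analytic up to $\Gamma$ \cite{M}. The Cauchy--Kovalevskaya theorem gives a solution of $\Delta p=\gamma p$ near $\Gamma$ with $p=0$ and $\partial_\nu p=1/\partial_\nu u$ on $\Gamma$. It is positive in an inner collar. So $S(\{d\le-\tau\})$ holds for small $\tau>0$, and Theorem \ref{thm:global}(a) applies.
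\end{proof}

\begin{theorem}[Ellipsoids]\label{thm:ell}
Let $f\equiv1$ and $\beta\equiv0$, and let $\EE$ be an ellipsoid.
\begin{enumerate}
\item[(a)] If $A\supset K_\EE$ is a bounded open set and $y_A\ge y_\EE$ on $K_\EE$, then $|A|\ge|\EE|$. Equality holds only if $|A\sd\EE|=0$.
\item[(b)] Let $A_k$ be open sets with $K_\EE\subset A_k\subset D$. If $y_{A_k}\ge y_\EE-o(1)$ uniformly on $K_\EE$ and $\limsup|A_k|\le|\EE|$, then $|A_k\sd\EE|\to0$.
\item[(c)] Let $\Od=\EE\Subset D$, and let $E$ be a convex observation set. Then $\EE$ is recovered from $E$ if and only if $K_\EE\subset\bar E$. If $K_\EE\subset E$, then \eqref{eq:rate} holds with $\sigma=\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
The rescaled functions below belong to $\VV$ for a larger bounded set $D$, which is harmless in Proposition \ref{prop:ell}.

For $\lambda<1$ we have $\lambda K_\EE\subset K_\EE$ and $\lambda^{-2}u(\lambda x)=u(x)+u_0(\lambda^{-2}-1)$. In (b), let $\lambda_k\uparrow1$ slowly enough. Then $v_k(x):=\lambda_k^{-2}y_{A_k}(\lambda_kx)$ exceeds $u$ on $K_\EE$ for large $k$, and by continuity also near $K_\EE$. Since $A_{v_k}=\lambda_k^{-1}A_k$, Proposition \ref{prop:ell} gives (b). The same argument with $A_k=A$ gives (a).

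For (c), suppose first that $K_\EE\subset\bar E$. Let $v\in\VV$ satisfy $v=y_\EE$ in $E$ and $|A_v|\le|\EE|$. Fix $x_0\in E$. For $\lambda<1$ the map $H_\lambda(x):=x_0+\lambda(x-x_0)$ sends $K_\EE$ into $E$ and $\EE$ into $\EE$. Near $K_\EE$, the function $\lambda^{-2}v\circ H_\lambda$ is thus the state of $H_\lambda^{-1}(\EE)\supset\EE$, so it dominates $y_\EE$ there. Proposition \ref{prop:ell} with $\lambda\uparrow1$ gives $|A_v\sd\EE|=0$. By Lemma \ref{lem:V}(d), $E$ has property \eqref{U}, and Lemma \ref{lem:U} applies. If $K_\EE\subset E$, the rate follows from Theorem \ref{thm:global}(b) and the construction in subsection \ref{sec:ell}.

Suppose now that $K_\EE\not\subset\bar E$. By Theorem \ref{thm:main}(a), it suffices to show that $S(\bar E)$ fails. Assume that $p$ solves \eqref{eq:S} with $K=\bar E$. By \eqref{eq:p0}, extending $p$ by $p_0$ outside $\EE$ gives a harmonic function in $\R^n\setminus\bar E$. Choose an open half-space $\Sigma$ that misses $\bar E$ and meets $K_\EE$. Since $K_\EE$ is a compact subset of a hyperplane, $\Sigma\setminus K_\EE$ is connected and dense in $\Sigma$. So $p=p_0$ on this set. But $p_0\to\sup p_0$ at $K_\EE$. Hence $p$ is either locally unbounded in $\Sigma$, or it attains its maximum over $\Sigma$ without being constant. Both are impossible.
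\end{proof}

For balls, (a) is due to Talenti \cite{T}, and quantitative stability results are known \cite{Ki}. We use this case to identify what is reconstructed from a small observation set.

\begin{corollary}[Small observation sets]\label{cor:ball}
Let $f\equiv1$, $\beta\equiv0$ and $0\in\Od$. Let $B$ be the ball with center $0$ and radius $(2n\,\yd(0))^{1/2}$, and assume $B\Subset D$. For every $\eps>0$ there is $r>0$ such that, if $0\in E\Subset B_r$, every reconstruction in $\OO$ satisfies $\limsup|\Omega_k\sd B|\le\eps$.
\end{corollary}
\begin{proof}
Note that $y_B(0)=\yd(0)$. By Theorem \ref{thm:ell}(b), there is $\tau>0$ such that $|A\sd B|\le\eps$ for all open sets $A\subset D$ with $0\in A$, $y_A(0)\ge\yd(0)-\tau$ and $|A|\le|B|+2\tau$. Choose a concentric ball $B'$ with $B\Subset B'\Subset D$ and $|B'|\le|B|+\tau$. The function $H:=y_{B'}-u$ is harmonic near $0$, and $H(0)>0$.

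For $F=B_r$ and $A=B'$, the solution of \eqref{eq:ext} is $y_{B'}-H_r$. Here $H_r$ is harmonic in $B'\setminus\bar B_r$, equals $H$ on $\partial B_r$ and vanishes on $\partial B'$. Split the inner boundary values as $H(0)+(H-H(0))$. The first part contributes a radial derivative on $\partial B_r$ that tends to $-\infty$ as $r\to0$. The second part contributes a function of size $O(r)$, whose gradient on $\partial B_r$ is bounded, by the rescaled Schauder estimate. So $\partial_{\nu_F}H_r\le\partial_{\nu_F}H$ for small $r$, and Lemma \ref{lem:screen} applies.

It follows that $\inf_\OO J_\alpha\le\alpha|B'|$. Every reconstruction therefore satisfies $\limsup|\Omega_k|\le|B|+\tau$ and $y_{\Omega_k}\to\yd$ in $L^2(E)$. The differences $y_{\Omega_k}-\yd$ are harmonic in $E$, so $y_{\Omega_k}(0)\to\yd(0)$. The choice of $\tau$ finishes the proof.
\end{proof}

\begin{remark}[Limits of the results]\label{rem:limits}
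The source condition alone does not imply global recovery. Let $\beta\equiv0$, $\Od=B_1$, $E=B_{1/4}$, $D=B_3$ and $f=1+\Lambda\varphi$, where $0\le\varphi\in C_c^\infty(B_2\setminus\bar B_1)$ and $\varphi\not\equiv0$. Then $S(\{0\})$ holds for all $\Lambda>0$. Take a smooth domain $A$ with $B_{1/2}\Subset A\Subset D$ and $|A|<|B_1|$ that meets $\{\varphi>0\}$. By Hopf's lemma, the flux condition of Lemma \ref{lem:screen} holds on $\partial B_{1/2}$ for large $\Lambda$. So $B_1$ is locally recovered, but not recovered.

Apart from Theorem \ref{thm:ell}(c), we do not decide the borderline case in which $S(\bar E)$ holds while $S(K)$ fails for every compact $K\subset E$. We also do not claim that the exponent in \eqref{eq:rate} is optimal.
\end{remark}

\appendix
\section{Analyticity of the boundary}
The following is an application of the partial hodograph method of \cite{KNS}.

\begin{lemma}\label{lem:analytic}
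Let $f\equiv1$ and $\beta=\gamma\max\{\cdot,0\}$ with $\gamma\ge0$, and let $\Gamma$ be of class $C^3$. If $S(K)$ holds for some compact set $K\subset\Od$, then $\Gamma$ is analytic.
\end{lemma}
\begin{proof}
By Schauder theory, $u$ and $p$ are $C^{2,1/2}$ up to $\Gamma$. Fix a point of $\Gamma$, and choose coordinates in which its inner normal is $e_n$. Near this point use the variables $z=(x_1,\dots,x_{n-1},u(x))$, and write $x_n=\psi(z)$ and $p(x)=\varphi(z)$. The matrix $a_{ij}:=\nabla z_i\cdot\nabla z_j$ is positive definite and depends analytically on $\nabla\psi$. With subscripts denoting $z$-derivatives, we obtain
\begin{gather*}
\sum_{i,j}a_{ij}\psi_{ij}=(1-\gamma z_n)\psi_n,\qquad\sum_{i,j}a_{ij}\varphi_{ij}=(1-\gamma z_n)\varphi_n+\gamma\varphi\qquad\text{for }z_n>0,\\
\varphi=0,\qquad\varphi_n\Big(1+\sum_{i<n}\psi_i^2\Big)=\psi_n^2\qquad\text{for }z_n=0 .
\end{gather*}
The principal part of the linearized system is diagonal and elliptic. At the chosen point we have $\psi_i=0$ for $i<n$ and $\psi_n>0$. So the linearized boundary conditions read $\tilde\varphi=0$ and $\tilde\varphi_n=2\psi_n\tilde\psi_n$. For a bounded half-space solution with nonzero tangential frequency, the first condition gives $\tilde\varphi\equiv0$, and the second then gives $\tilde\psi\equiv0$. Thus the complementing condition holds.

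Solutions of class $C^{2,1/2}$ of an analytic second-order elliptic system with analytic complementing boundary conditions are analytic up to the boundary; see \cite[Ch.~6]{M} and \cite{KNS}. Since $\Gamma$ is locally the graph of $\psi(\cdot,0)$, the claim follows.
\end{proof}

\end{document}
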